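# Short Proofs of Corrected Rate-Memory Bounds for Caching of Correlated Files

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Correlation among files can reduce the load of a broadcast caching network. Hassanzadeh, Tulino, Llorca and Erkip quantified this with a lower and an upper bound on the rate-memory function under uniform demands. Neither bound holds in the full generality in which it is printed. This paper gives counterexamples, together with short proofs of corrected statements. The lower bound holds for every library once a floor function is removed. The upper bound holds unchanged for linear memoryless libraries. With error and rate averaged over the library, it also holds for any memoryless library that can be covered by the number of reference files for which the bound budgets. For the remaining memoryless libraries, it is proved here only with one of its two terms doubled.

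## I. Introduction and Setup

A sender holds files $W_1,\dots,W_m$ and serves $n$ receivers over one noiseless broadcast link. Each file is uniform on $\mathbb F_2^F$, but the files may be dependent. Every receiver stores at most $MF$ bits in advance and later requests one file. The requests are uniform, and independent of each other and of the library.

For independent files, Maddah-Ali and Niesen showed that one coded transmission can serve many receivers [3], [4], and random demands were studied in [5], [6]. Hassanzadeh *et al.* [1] extended the problem to correlated files and stated two theorems. The first is a cut-set lower bound. The second bounds the rate of their scheme, Comp-CACM, which greedily selects reference files (I-files), compresses the others (P-files) against them, caches random packets, and colors a conflict graph. Its proof is deferred to a journal version, and we know of no published proof. The later work in [2] studies Gray-Wyner descriptions of two or three files, while [7] treats files built from shared subfiles.

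The purpose of this paper is to derive both bounds by elementary means.

- **Lower bound.** One chain-rule inequality, summed over the cyclic shifts of a demand, gives [1, Thm. 1] with $m/\ell$ in place of $\lfloor m/\ell\rfloor$. The version with the floor is false.
- **Upper bound.** The library is rewritten as two strings, and one fixed XOR rule is applied to each. No random placement, conflict graph or coloring is needed. This proves [1, Thm. 2] as printed for linear memoryless libraries. Under average error, it gives the same formula for memoryless libraries that satisfy a covering condition implicit in the cache constraint of [1].

The result falls short in one case. For a nonlinear memoryless library that fails the covering condition, our P-file term is twice that of [1].

The ingredients are known. The chain-rule step is the usual proof of Shearer's inequality [8], and it is applied to independent files in [6]. The XOR rule and its rate are from [4], and separate delivery of the layers of a compressed library appears in [2], [7]. Uncrossing is a standard combinatorial tool; see, e.g., [9]. We have not seen it used to construct reference data for caching.

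Sec. II fixes the model, and Sec. III states the lower bound. Sec. IV builds the scheme and proves the upper bound. Sec. V gives the counterexamples, and Sec. VI concludes.

## II. Problem Formulation

**Notation:** We write $[x]^+=\max\{x,0\}$, $W_K=(W_f:f\in K)$ and $W=(W_1,\dots,W_m)$. The length of a string $A$ is $|A|$. Logarithms are binary, $0^0=1$, and $m,n$ are fixed as $F\to\infty$.

A caching scheme has three parts.

- **Cache Encoder:** It gives receiver $u$ a string $Z_u$ of $\lfloor MF\rfloor$ bits, computed from $W$.
- **Multicast Encoder:** It computes a variable-length binary string $X$ from $W$ and the demand $\mathbf f=(f_1,\dots,f_n)$.
- **Multicast Decoders:** Receiver $u$ estimates $W_{f_u}$ from $(\mathbf f,X,Z_u)$.

The rate is $\mathbb E|X|/F$, and the error probability is the probability that some estimate is wrong. Both are averaged over the demand and the library.

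**Definition 1.** A pair $(R,M)$ is *achievable* if some sequence of schemes with memory $M$ and $F\to\infty$ has vanishing error probability and rates with limit superior at most $R$. The function $R(M)$ is the least $R$ for which $(R,M)$ lies in the closure of the achievable pairs.

Averaging over the library follows [2]. In [1], the error and the rate are instead maximized over library realizations, which we take to be those of positive probability. We call this the *worst-case criterion*. It is more demanding, so lower bounds on $R(M)$ apply to it as well.

**Definition 2.** A library is *memoryless* if each file is a sequence of $b$-bit symbols and the $m$-tuples of symbols at different positions are i.i.d., with $b$ and their law not depending on $F$. It is *linear* if, in addition, each tuple is an $\mathbb F_2$-linear function of a uniform binary vector.

Files assembled from independent shared subfiles, as in [7], form a linear library when the subfile proportions are fixed and rational.

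## III. Lower Bound

Let $\nu$ be the number of distinct files requested, let $P_\ell=\mathbb P(\nu\ge\ell)$, and let $h=\liminf_{F\to\infty}H(W)/F$.

**Theorem 1.** *Under uniform demands, for every joint distribution of the files,*

$$
R(M)\ \ge\ \mathbb E\Big[\max_{1\le\ell\le\nu}\frac{\ell}{m}\,[h-\ell M]^+\Big]\ \ge\ \max_{1\le \ell\le\min\{n,m\}}P_\ell\,\frac{[h-\ell M]^+}{m/\ell}. \tag{1}
$$

*Proof:* See Appendix A. ∎

The terms on the right with $\ell$ dividing $m$ are exactly those of [1, Thm. 1]. For the other values of $\ell$, the printed terms can exceed $R(M)$; see Sec. V.

## IV. Two-Layer Cache-Aided Coded Multicast

Throughout this section the library is memoryless. The scheme compresses each block of the library into two strings, caches these strings for some of the blocks, and delivers what is missing by XORs.

### A. Library Compressor

**Definition 3** ([1])**.** For $\delta\in[0,1]$, files $f$ and $f'$ are *$\delta$-correlated* if $H(W_f,W_{f'})\le(1+\delta)F$. The *ensemble* of $f$ is the set of files $\delta$-correlated with $f$, including $f$ itself.

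As in [1], suppose that every ensemble has at least $\kappa$ members, where $\kappa$ is a positive integer. Set $c=1$ if at least one of the following holds, and $c=2$ otherwise.

- **(L)** The library is linear.
- **(C)** The ensembles of some $m/\kappa$ or fewer files cover the library.

A *block* consists of the same $L$ bit positions of all files, aligned with the symbols, where $L$ is a multiple of $\kappa b$.

**Lemma 1.** *A block can be encoded into strings $A$ and $B$ with*

$$
|A|\le \frac m\kappa L,\qquad |B|\le \frac m\kappa\,\delta(\kappa-1)L+o(L),
$$

*such that the following holds. For each $f$ there are a function $A_f$ of $A$ and a function $B_f$ of $B$, with*

$$
|A_f|\le L,\qquad |B_f|\le c\,\delta L+o(L),
$$

*from which the $L$ bits of file $f$ are recovered with error probability $o(1)$. The lengths do not depend on the realization. Under (L), recovery is exact.*

*Proof:* Divide the block into $\kappa$ equal *slots*.

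*Linear libraries.* Let $V_f$ be the $b$-dimensional space of linear forms spanned by the bits of one symbol of file $f$. The entropy of a set of forms is the dimension of its span. Hence $f$ and $f'$ are $\delta$-correlated exactly when $\dim(V_f\cap V_{f'})\ge(1-\delta)b$.

Start from the list $V_1,\dots,V_m$. Whenever two entries $U,U'$ are incomparable, *uncross* them, that is, replace them by $U+U'$ and $U\cap U'$. This preserves the sum of the dimensions and strictly increases the sum of their squares. The process therefore ends in a chain

$$
C_1\supseteq\dots\supseteq C_m,\qquad \sum_{t=1}^m\dim C_t=mb. \tag{2}
$$

Fix $f$, and give each entry $U$ the score $\sigma(U)=\dim(V_f\cap U)$. Since $V_f\cap(U+U')$ contains $(V_f\cap U)+(V_f\cap U')$,

$$
\sigma(U+U')\ge\max\{\sigma(U),\sigma(U')\},\qquad
\sigma(U+U')+\sigma(U\cap U')\ge\sigma(U)+\sigma(U').
$$

Thus the best total score of $\kappa$ entries never decreases: a selection that used one of $U,U'$ can take $U+U'$, and one that used both can take both new entries. Initially, the ensemble of $f$ supplies a total of at least $b+(\kappa-1)(1-\delta)b$. At the end, $C_1,\dots,C_\kappa$ is a best selection. Hence

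$$
\sum_{t=1}^{\kappa}\big(b-\dim(V_f\cap C_t)\big)\le\delta(\kappa-1)b. \tag{3}
$$

At each of the $L/(\kappa b)$ symbol positions of slot $t$, let $A$ record the values of a basis of $C_t$. Let $A_f$ record the values of a basis of $V_f\cap C_t$, and $B_f$ those of forms that extend it to a basis of $V_f$. Put $B=(B_1,\dots,B_m)$. Then $|A_f|\le L$, while (2) gives $|A|\le mL/\kappa$ and (3) gives $|B_f|\le\delta(\kappa-1)L/\kappa$, as required.

*Other libraries.* Join two files by an edge if they are $\delta$-correlated. There is a set $D$ of at most $m/\kappa$ files such that every file is within distance $c$ of $D$. For $c=1$ this is (C). For $c=2$, use the standard packing argument and take a maximal set $D$ of files with pairwise disjoint ensembles. Then $\kappa|D|\le m$, and every ensemble meets the ensemble of a member of $D$.

Choose supersets $D_1,\dots,D_\kappa$ of $D$ whose sizes sum to $m$. In slot $t$, put the files of $D_t$ into $A$ uncompressed, so that $|A|=mL/\kappa$. Give every other file a neighbor one step closer to $D_t$ as its parent, and put into $B$ a description of that file given its parent, both restricted to the slot.

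Each description needs only $r=\lceil\delta L/\kappa+L^{2/3}\rceil$ bits. Indeed, $-\log\mathbb P(\text{file}\mid\text{parent})$ is a sum of i.i.d. terms, with total mean at most $\delta L/\kappa$ and variance $O(L)$. By Chebyshev's inequality it is at most $r$ with probability $1-o(1)$. Given the parent, at most $2^r$ strings have conditional probability at least $2^{-r}$, so an index among them suffices.

Over all slots there are $(\kappa-1)m$ descriptions, which gives the bound on $|B|$. In each slot, follow the parents from $f$ to $D_t$. Put the file reached into $A_f$, and the at most $c$ descriptions along the way into $B_f$. Decoding back along the path recovers file $f$. ∎

**Example 1.** Let $m=4$, and let a symbol of file $f$ be $(s_f,s_{f+1})$, where $s_1,\dots,s_4$ are independent fair bits and indices are taken modulo 4. For $\delta=1/2$ we have $\kappa=3$. Condition (C) fails, since no single ensemble covers the library, but (L) holds. Uncrossing $V_1$ with $V_3$, and $V_2$ with $V_4$, makes $C_1=C_2$ the whole space and $C_3=C_4=0$. For $L=6$ this gives $|A|=|B|=8$, $|A_f|=4$ and $|B_f|=2$.

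### B. Cache Encoder

Let $x,y\in[0,1]$ be rational. Fix $N\geq1$ such that $Nx^j(1-x)^{n-j}$ and $Ny^j(1-y)^{n-j}$ are integers for $0\le j\le n$. Cut the library into $N$ blocks, with $L$ as large as possible, and apply Lemma 1 to each. Fewer than $N\kappa b$ bits of each file are left over.

Label the blocks by sets $T$ of receivers, using the label $T$ exactly $Nx^{|T|}(1-x)^{n-|T|}$ times. Receiver $u$ stores the string $A$ of each block whose label contains $u$. By the binomial theorem, there are $xN$ such blocks. Store the strings $B$ in the same way, using a second labeling with $y$ in place of $x$. Each cache then holds at most

$$
\frac m\kappa\big(x+\delta(\kappa-1)y\big)F+o(F)\quad\text{bits}. \tag{4}
$$

### C. Coded Multicast Encoder

Pad every $A_f$ to $L$ bits. Let $Y_{u,T}$ be the concatenation of the strings $A_{f_u}$ over the blocks labeled $T$. Following [4], for each nonempty set $S$ of receivers the sender transmits

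$$
\bigoplus_{u\in S}Y_{u,\,S\setminus\{u\}}.
$$

A receiver $v\in S$ can compute every term with $u\ne v$, because it stores $A$ for the blocks labeled $S\setminus\{u\}$. It therefore learns $Y_{v,T}$ for all $T\not\ni v$. Together with its cache, this yields $A_{f_v}$ in every block. The transmissions take $NL\,g(x)$ bits, where

$$
g(x)=\sum_{\ell=1}^n\binom n\ell x^{\ell-1}(1-x)^{n-\ell+1}.
$$

The same rule delivers the strings $B_{f_v}$ in at most $N(c\delta L+o(L))\,g(y)$ bits. The leftover bits of the requested files are sent uncoded.

### D. Rate Upper Bound

**Theorem 2.** *Consider uniform demands and a memoryless library in which every ensemble at threshold $\delta$ has at least $\kappa$ members. If $x,y\in[0,1]$ satisfy $\frac m\kappa\big(x+\delta(\kappa-1)y\big)\le M$, then*

$$
R(M)\le\min\big\{g(x)+c\,\delta\,g(y),\ \bar m\big\},\qquad \bar m=m\Big(1-\Big(1-\frac1m\Big)^n\Big), \tag{5}
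$$

*where $c=1$ under (L) or (C), and $c=2$ otherwise. Under (L), the bound also holds for the worst-case criterion.*

*Proof:* For rational $x,y$, the scheme above has rate at most $g(x)+c\delta g(y)+o(1)$ and, by (4), memory at most $M+o(1)$. Its error probability vanishes because $N$ is fixed. The closure in Definition 1 absorbs the excess memory. Since $g$ is continuous, irrational $x,y$ follow by approximation from below.

Alternatively, the sender can transmit each requested file once. A given file is requested with probability $1-(1-1/m)^n$, so this has rate $\bar m$.

Under (L), neither scheme ever errs, and the codeword lengths do not depend on the library realization. ∎

To recover the form in [1, Thm. 2], put $x=p_IM$ and $y=p_PM$. The constraint $p_I+\delta(\kappa-1)p_P=\kappa/m$ imposed there gives our memory condition with equality, and $g(x)+\delta g(y)$ is the function $\psi(\delta,p_I,p_P,M)$ of [1]. Optimizing (5) with $c=1$ therefore gives

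$$
R(M)\le\inf_\delta\ \min\{\psi(\delta,p_I^*,p_P^*,M),\ \bar m\}. \tag{6}
$$

For a linear library, the infimum runs over all thresholds. For any other memoryless library, it runs over the thresholds at which (C) holds.

## V. Counterexamples and Discussions

*The floor in the lower bound.* Take three independent files, $n=2$ and $M=0$. With $\ell=2$, [1, Thm. 1] asserts that
$$R(0)\ge P_2\cdot\frac{3}{\lfloor 3/2\rfloor}=2.$$
Sending the requested files costs only $\bar m=5/3$. The argument in [1] uses $\lfloor m/\ell\rfloor$ demands of $\ell$ files each to cover the library, which is possible only if $\ell$ divides $m$.

*The worst-case criterion in the upper bound.* Take two memoryless binary files whose bits differ with probability $\epsilon\in(0,1/2)$. Let $\delta<1$ be the binary entropy of $\epsilon$, so that $\kappa=2$. The printed upper bound is zero at $M=1+\delta$. However, every pair of strings has positive probability, so a scheme meeting the worst-case criterion also serves two independent files. By Theorem 1 with $\ell=1$, its rate is at least $(1-\delta)/2$. Thus [1, Thm. 2] fails under its own criterion, even when (C) holds.

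*Libraries with memory.* Averaging over the library does not suffice for arbitrary joint distributions. Let $W_2=W_1$ with probability $1/2$, and let the two files be independent otherwise. Then $H(W_2\mid W_1)\le F/2+1$, so for large $F$ we may take $\delta=0.6$ and $\kappa=2$. The printed bound is zero at $M=1.6$. Conditioning on the independent case at most doubles the error and the rate, so Theorem 1 gives $R(1.6)\ge0.1$.

*The covering condition.* The constraint in [1, Thm. 2] is the cache constraint of Comp-CACM with exactly $m/\kappa$ I-files. Condition (C) holds whenever that compressor produces at most this many. It also holds whenever $\delta$-correlation is transitive, by taking one file from each class.

For $\kappa=2$, the value used in the numerical study of [1], (C) is automatic by Ore's argument [10]. The correlation graph has no isolated vertex, so we may two-color a spanning tree of each component and take the smaller color class.

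In general, the ensemble hypothesis does not imply (C), and Comp-CACM can then miss the bound. In Example 1, it keeps two I-files and two P-files, which occupy $3F$ bits. It therefore still has packets to send at $M=8/3$, where (6) is zero. Uncrossing removes this obstacle for all linear libraries.

## VI. Conclusion

The corrected lower bound of [1] follows, for every library, from the chain rule and a cyclic average. The upper bound follows from one compression lemma and two uses of the XOR rule of [4]. It holds as printed for linear memoryless libraries, and under average error for memoryless libraries satisfying (C). Whether $c=1$ is valid for all memoryless libraries under average error is not settled here.

## Appendix A: Proof of Theorem 1

Take a sequence of schemes with vanishing error and bounded rate. There are only $m^n$ demands, all equally likely. So for each fixed demand, the error vanishes and $\mathbb E|X|=O(F)$. A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(\mu+1))$. Hence, for each fixed demand,
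$$H(X)\le\mathbb E|X|+H(|X|)=\mathbb E|X|+o(F).$$

Fix a demand $\mathbf f$ and an integer $1\le\ell\le\nu(\mathbf f)$. Choose $\ell$ receivers with distinct requests. Let $K$ be the set of their requests and $Z$ the tuple of their caches. For $j=1,\dots,m$, let $X_j$ be the codeword sent when every request is shifted by $j$ modulo $m$. The chosen receivers decode $W_{K+j}$ from $(X_j,Z)$. Fano's inequality, the chain rule, and the fact that conditioning reduces entropy give

$$
\mathbb E|X_j|+o(F)\ \ge\ H(W_{K+j}\mid Z)\ \ge\sum_{f\in K+j}H(W_f\mid Z,W_1,\dots,W_{f-1}).
$$

Every file lies in $K+j$ for exactly $\ell$ values of $j$. Averaging over $j$, we obtain

$$
\frac1m\sum_{j=1}^m\mathbb E|X_j|+o(F)\ \ge\ \frac\ell m\,H(W\mid Z)\ \ge\ \frac\ell m\,[H(W)-\ell MF]^+ .
$$

Now maximize over $\ell$ and average over $\mathbf f$. Shifts preserve the uniform demand distribution, so the left side becomes $F$ times the rate, plus $o(F)$. Dividing by $F$ and letting $F\to\infty$ proves the first inequality of (1) for achievable pairs. Continuity in $M$ extends it to their closure. The second inequality follows by fixing $\ell$ and keeping only the event $\{\nu\ge\ell\}$. ∎
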